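\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\var}{var}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof for Debiased Machine Learning under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chernozhukov, Newey, Newey, Singh and Syrgkanis estimate a linear functional of a regression that is learned in one population and evaluated in another. Their main theorem says that the cross-fitted debiased estimator is asymptotically normal, and that its variance estimator is consistent if the balancing weights are trimmed at a slowly growing level.

We give a short, elementary proof in which both conclusions come from the same bound. The estimate is a sum of fitted scores, the standard error is a Euclidean length of fitted scores, and a perturbation moves a sum or a length by at most its $\ell_1$ norm. The separate analysis of the variance estimator disappears, and so does the growth condition on the trimming level: the weights need not be trimmed at all.
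\end{abstract}

\section{Introduction}\label{sec:intro}

A regression fitted to training data is often averaged over a target population whose covariates follow another distribution. Long-term effects predicted from surrogates and treatment effects transported to a new population both have this form. To correct the regularization bias of such averages, \citet{shift} add a weighted mean of training residuals, with weights learned from the two samples together. Their Theorem~1 justifies the resulting confidence intervals for generic cross-fitted learners.

Their proof treats the estimate and its variance separately. For the estimate, it bounds three remainder terms. For the variance, it proves two lemmas on trimming, imports an inequality from \citet{simple}, and expands the squared scores into three further terms. That expansion involves the fourth moment of the estimated weights, which is controlled by trimming them at a level tied to the accuracy of the regression learner.

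We prove the two conclusions together. The error in a fitted score is a linear term, small in mean square, plus the product of the two learning errors, small in absolute mean. Information of this kind bounds the Euclidean length of the error vector exactly as it bounds the centered sum. One lemma records this fact, and we apply it once to each sample. Beyond elementary inequalities, the proof uses only the central limit theorem and the law of large numbers. Section~\ref{sec:method} states the results, Section~\ref{sec:examples} examines their conditions, and Appendix~\ref{sec:proof} contains the whole proof.

We build on the literature on doubly robust estimation and cross-fitting \citep{robins,dml,auto}. Splitting the score error into a linear term and a product is standard there. For the point estimate, our moment bounds are those of \citet{shift,simple}. The simplification is that they also settle the variance, so that no squared score is ever expanded.

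Short arguments are known under stronger conditions. If the fitted score converges in mean square, conditional Chebyshev and Markov inequalities suffice; see \citet[Lemma~1]{kennedy} for the estimate and \citet{deep} for the variance. The variance results of \citet{simple} and \citet[Theorem~11]{adapted} assume bounded estimated weights. Neither condition follows from the assumptions considered here, under which the fitted score can have infinite variance (Example~\ref{ex:heavy}).

The closest antecedent of our treatment of the product comes from conditional independence testing. For the generalised covariance measure, \citet{gcm} and \citet{wgcm} use a product rate condition to control a sum of squared products of regression errors, which arises as one of several terms in the expansion of a squared score. That observation is due to this earlier work. We use it before squaring, where it lets the estimate and the standard error share one proof.

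\section{The estimator and its theory}\label{sec:method}

\subsection{The parameter and its balancing weight}

The setting is that of \citet[Sections~2.1--2.3]{shift}. A training observation is $(Y,X)$, a target observation is $Z$, and $\gamma_0(X)=E(Y\mid X)$. For a known formula $m$ such that $m(Z,\gamma_0)$ has finite variance, the parameter is
$$
\theta_0=E\{m(Z,\gamma_0)\}.
$$
Write $\|f\|_2=[E\{f(X)^2\}]^{1/2}$. When $f$ is estimated, this expectation is over its argument only. The balancing weight, or Riesz representer, is the square integrable function $\alpha_0$ satisfying
\begin{equation}\label{eq:riesz}
E\{m(Z,f)\}=E\{\alpha_0(X)f(X)\}\quad\text{whenever }\|f\|_2<\infty .
\end{equation}
For instance, if $m(z,f)=f(z)$, then $\alpha_0$ is the density of the law of $Z$ relative to that of $X$.

\subsection{Cross-fitted estimates and their oracle versions}

We observe $(Y_t,X_t)$ for $t=1,\ldots,T$ and $Z_i$ for $i=1,\ldots,N$. The training indices are divided into a fixed number $L$ of folds $I_\ell$, of sizes $T_\ell$. The regression learner $\hat\gamma_\ell$ uses the training data outside $I_\ell$. The weight learner $\hat\alpha_\ell$ uses those data and may also use the entire target sample. Let $\tilde\alpha_\ell(x)$ be the point of $[-\bar\tau_N,\bar\tau_N]$ nearest to $\hat\alpha_\ell(x)$. We allow $\bar\tau_N=\infty$, which means no trimming.

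With $\bar m_\ell=N^{-1}\sum_{i=1}^N m(Z_i,\hat\gamma_\ell)$, the estimators of \citet{shift} are
\begin{align}
\hat\theta&=\sum_{\ell=1}^L\Big[\frac{T_\ell}{T}\,\bar m_\ell
 +\frac1T\sum_{t\in I_\ell}\hat\alpha_\ell(X_t)\{Y_t-\hat\gamma_\ell(X_t)\}\Big],\label{eq:theta}\\
\hat V&=\sum_{\ell=1}^L\Big[\frac{T_\ell}{TN}\sum_{i=1}^N\{m(Z_i,\hat\gamma_\ell)-\bar m_\ell\}^2
 +\frac{N}{T^2}\sum_{t\in I_\ell}\tilde\alpha_\ell(X_t)^2\{Y_t-\hat\gamma_\ell(X_t)\}^2\Big].\label{eq:V}
\end{align}
An oracle would put $\gamma_0$ in place of $\hat\gamma_\ell$, and $\alpha_0$ in place of $\hat\alpha_\ell$ and $\tilde\alpha_\ell$. Writing $\epsilon_t=Y_t-\gamma_0(X_t)$ and $\bar m_0=N^{-1}\sum_{i=1}^N m(Z_i,\gamma_0)$, it would obtain
$$
\theta_*=\bar m_0+\frac1T\sum_{t=1}^T\alpha_0(X_t)\epsilon_t,\qquad
V_*=\frac1N\sum_{i=1}^N\{m(Z_i,\gamma_0)-\bar m_0\}^2+\frac{N}{T^2}\sum_{t=1}^T\alpha_0(X_t)^2\epsilon_t^2 .
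$$

\subsection{Large sample theory with or without trimming}

Limits are taken as $N\to\infty$. The two conditions below are Assumptions~1 and~2 of \citet{shift}.

\begin{assumption}[Sampling and moments]\label{a:model}
a) The map $f\mapsto m(Z,f)$ is linear.
b) Each sample is independent and identically distributed (i.i.d.), and the samples are independent of each other.
c) $N/T\to\xi\in[0,\infty)$.
d) There is a constant $C$ with $E\{m(Z,f)^2\}\le C\|f\|_2^2$ for all $f$.
e) There are constants $\bar\alpha$ and $\bar\sigma$ with $|\alpha_0(X)|\le\bar\alpha$ and $\var(Y\mid X)\le\bar\sigma^2$ almost surely.
\end{assumption}

The bound in e) concerns the true weight only. The learners may be unbounded.

\begin{assumption}[Learning rates]\label{a:rates}
The combined learning error vanishes:
$$
r_N=\max_{\ell\le L}\big(\|\hat\gamma_\ell-\gamma_0\|_2+\|\hat\alpha_\ell-\alpha_0\|_2
+N^{1/2}\|\hat\gamma_\ell-\gamma_0\|_2\,\|\hat\alpha_\ell-\alpha_0\|_2\big)=o_p(1).
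$$
\end{assumption}

Under these conditions, the estimate and its standard error approach their oracle versions at the same rate. For a random rate $b_N\ge0$, the notation $A_N=O_p(b_N)$ means that $\limsup_N\Pr(|A_N|>Kb_N)\to0$ as $K\to\infty$.

\begin{lemma}[Joint oracle approximation]\label{lem:oracle}
Let Assumptions~\ref{a:model} and~\ref{a:rates} hold, and let $\bar\tau_N\ge\bar\alpha$ for all large $N$. Then
$$
N^{1/2}(\hat\theta-\theta_*)=O_p(r_N),\qquad \hat V^{1/2}-V_*^{1/2}=O_p(r_N).
$$
\end{lemma}

The oracle is built from i.i.d.\ averages, so the main theorem follows from classical limit theory.

\begin{theorem}[Gaussian limit and consistent variance]\label{thm:main}
Under Assumptions~\ref{a:model} and~\ref{a:rates},
$$
N^{1/2}(\hat\theta-\theta_0)\rightsquigarrow\mathcal N(0,V),\qquad
V=\var\{m(Z,\gamma_0)\}+\xi E\{\alpha_0(X)^2\var(Y\mid X)\}.
$$
Moreover, $\hat V=V+o_p(1)$ whenever $\bar\tau_N\ge\bar\alpha$ for all large $N$. This includes every sequence $\bar\tau_N\to\infty$, as well as the untrimmed estimator.
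\end{theorem}

Theorem~1 of \citet{shift} reaches the same conclusions, but for $\hat V$ it requires the trimming level to grow so slowly that $\bar\tau_N\|\hat\gamma_\ell-\gamma_0\|_2=o_p(1)$ in each fold. It is therefore contained in Theorem~\ref{thm:main}.

We have stated the theorem for fixed populations, with $T$, the folds and the learners depending on $N$. The populations may also depend on $N$. Lemma~\ref{lem:oracle} and its proof are then unchanged, provided $C$, $\bar\alpha$ and $\bar\sigma$ stay fixed, so $\hat\theta$ and $\hat V$ obey the conclusions of the theorem whenever the oracle does. It suffices that the expression for $V$ converge and that the squares of $m(Z,\gamma_0)-\theta_0$ and $\alpha_0(X)\{Y-\gamma_0(X)\}$ be uniformly integrable, by Lindeberg's theorem and the weak law for uniformly integrable arrays. Example~\ref{ex:array} shows that some condition on the oracle is needed in that case.

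\section{Examples}\label{sec:examples}

Throughout this section, $X$ and $Z$ are uniform on $(0,1)$, $m(z,f)=f(z)$, $T=N$ and $\bar\tau_N=\infty$. Thus $\alpha_0=1$. In the first two examples, $Y$ is a symmetric random sign independent of $X$, so that $\gamma_0=0$ and $V=1$, and the learners are $\hat\gamma_\ell=h_N$ and $\hat\alpha_\ell=1+h_N$ for a given function $h_N$.

\begin{example}[A fitted score with infinite variance]\label{ex:heavy}
Take $h_N(x)=N^{-1/2}x^{-1/4}$. Then $\|h_N\|_2^2=2/N$, so both assumptions hold. The fitted score $\{1+h_N(X)\}\{Y-h_N(X)\}$ has second moment at least $E\{h_N(X)^4\}=\infty$. Arguments based on its mean square convergence do not apply, and $E(\hat V)=\infty$ for every $N$. Nevertheless, $\hat V\to1$ in probability by Theorem~\ref{thm:main}.
\end{example}

\begin{example}[The product rate is sharp for the variance]\label{ex:sharp}
Take $h_N(x)=N^{1/4}1(x\le1/N)$. Both learners are consistent, and the product of their error norms equals $N^{-1/2}$. If $S_N$ counts the $X_t$ in $(0,1/N]$, then $\hat V\ge(1-N^{-1/2})^2S_N$. Since $\Pr(S_N\ge2)\to1-2/e>0$, the estimator $\hat V$ is inconsistent. For the untrimmed variance estimator, the product rate $o_p(N^{-1/2})$ therefore cannot be relaxed to $O_p(N^{-1/2})$.
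\end{example}

\begin{example}[Populations that vary with the sample size]\label{ex:array}
Take $Y=\gamma_0(X)=N^{1/2}1(X\le1/N)$, and let the learners be exact. Both assumptions hold with fixed constants, and $V=1-1/N\to1$. However, $N^{1/2}(\hat\theta-\theta_0)+1$ is the number of $Z_i$ in $(0,1/N]$, which has a Poisson limit.
\end{example}

\section{Discussion}

The product rate condition is usually introduced to make the bias negligible. Under covariate shift with cross-fitting, it also makes the standard error consistent, by the same calculation. An analyst may still trim the weights for stability, but need not match the trimming level to the unknown error of the regression learner. Our argument relies on cross-fitting, and we have not addressed the separate result of \citet[Theorem~2]{shift} on the lasso without sample splitting.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

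\subsection{Sums and lengths}

\begin{lemma}[One bound for a sum and a length]\label{lem:sum}
Given a $\sigma$-field $\F$, let $(U_j,W_j)$, $j=1,\ldots,n$, be i.i.d., and suppose that
$$
B=\{nE(U_1^2\mid\F)\}^{1/2}+nE(|W_1|\mid\F)
$$
is finite. Put $D_j=U_j+W_j$. For every $K>0$, each of
$$
\Big|\sum_{j=1}^n\{D_j-E(U_1\mid\F)\}\Big|\qquad\text{and}\qquad\Big(\sum_{j=1}^nD_j^2\Big)^{1/2}
$$
exceeds $KB$ with probability at most $1/K$.
\end{lemma}

\begin{proof}
By the triangle inequality, setting the $W_j$ to zero one at a time changes either quantity by at most $\sum_j|W_j|$ in total. What remains has conditional second moment at most $nE(U_1^2\mid\F)$. Both quantities therefore have conditional mean at most $B$, and the conditional Markov inequality gives the claim.
\end{proof}

\subsection{Comparison with the oracle}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Take $N$ large enough that $\bar\tau_N\ge\bar\alpha$. If a learner has infinite mean square error, replace it by the function it estimates; by Assumption~\ref{a:rates}, this happens with probability $o(1)$. For a given fold, put $\delta=\hat\gamma_\ell-\gamma_0$, and let $\mu_\ell$ be the common value of the two sides of~\eqref{eq:riesz} at $f=\delta$.

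\begin{enumerate}
\item \emph{Target scores.} Given the training sample, the errors
$$
G_{\ell i}=m(Z_i,\hat\gamma_\ell)-m(Z_i,\gamma_0)=m(Z_i,\delta)
$$
are i.i.d.\ with mean $\mu_\ell$ and second moment at most $C\|\delta\|_2^2$. Lemma~\ref{lem:sum} applies with $U_i=G_{\ell i}$, $W_i=0$ and $B\le(CN)^{1/2}r_N$.

\item \emph{Training scores.} Let $\alpha$ be either $\hat\alpha_\ell$ or $\tilde\alpha_\ell$, and put $a=\alpha-\alpha_0$. In both cases $\|a\|_2\le\|\hat\alpha_\ell-\alpha_0\|_2$, because trimming projects onto an interval that contains $\alpha_0(X)$. For $t\in I_\ell$, the error is
$$
H_t(\alpha)=\alpha(X_t)\{Y_t-\hat\gamma_\ell(X_t)\}-\alpha_0(X_t)\epsilon_t
=\underbrace{a(X_t)\epsilon_t-\alpha_0(X_t)\delta(X_t)}_{U_t}+\underbrace{\{-a(X_t)\delta(X_t)\}}_{W_t}.
$$
Condition on the target sample and the training data outside $I_\ell$. The functions $a$ and $\delta$ are then fixed, the pairs $(U_t,W_t)$ are i.i.d., and $U_t$ has mean $-\mu_\ell$ because $E(\epsilon_t\mid X_t)=0$. By Assumption~\ref{a:model}e) and the Minkowski and Cauchy--Schwarz inequalities, Lemma~\ref{lem:sum} applies with $n=T_\ell\le T$ and
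$$
B\le T^{1/2}(\bar\sigma\|a\|_2+\bar\alpha\|\delta\|_2)+T\|a\|_2\|\delta\|_2
\le\{(N/T)^{1/2}(\bar\sigma+\bar\alpha)+1\}\,TN^{-1/2}r_N .
$$
The factor in braces is bounded, by Assumption~\ref{a:model}c).

\item \emph{The estimate and the standard error.} By~\eqref{eq:theta},
\begin{equation}\label{eq:sum}
N^{1/2}(\hat\theta-\theta_*)=\sum_{\ell=1}^L\Big[\frac{T_\ell}{TN^{1/2}}\sum_{i=1}^N(G_{\ell i}-\mu_\ell)
+\frac{N^{1/2}}{T}\sum_{t\in I_\ell}\{H_t(\hat\alpha_\ell)+\mu_\ell\}\Big],
\end{equation}
since the terms in $\mu_\ell$ cancel. Formula~\eqref{eq:V} exhibits $\hat V^{1/2}$ as the Euclidean length of a vector, and $V_*^{1/2}$ is the length of its oracle version. The reverse triangle inequality, with the fact that centering cannot increase a sum of squares, gives
\begin{equation}\label{eq:length}
(\hat V^{1/2}-V_*^{1/2})^2\le\sum_{\ell=1}^L\Big[\frac{T_\ell}{TN}\sum_{i=1}^NG_{\ell i}^2
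+\frac{N}{T^2}\sum_{t\in I_\ell}H_t(\tilde\alpha_\ell)^2\Big].
\end{equation}
By the first two steps, each of the $2L$ terms is $O_p(r_N)$ in~\eqref{eq:sum} and $O_p(r_N^2)$ in~\eqref{eq:length}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\hat\theta$ does not involve $\bar\tau_N$, we may assume $\bar\tau_N\ge\bar\alpha$ for both claims. Assumption~\ref{a:model}c) forces $T\to\infty$. The two sums in
$$
N^{1/2}(\theta_*-\theta_0)=N^{-1/2}\sum_{i=1}^N\{m(Z_i,\gamma_0)-\theta_0\}
+(N/T)^{1/2}\,T^{-1/2}\sum_{t=1}^T\alpha_0(X_t)\epsilon_t
$$
are independent, and each has centered i.i.d.\ terms of finite variance. The central limit theorem gives the limit $\mathcal N(0,V)$, and the law of large numbers gives $V_*=V+o_p(1)$. As $r_N=o_p(1)$, Lemma~\ref{lem:oracle} transfers both statements to $\hat\theta$ and $\hat V$.
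\end{proof}

\end{document}
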